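# A Short Proof of the Lower Confidence Bound for Lifelong Hyper-Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The POLIS algorithm for lifelong reinforcement learning maximizes a lower confidence bound on the sum of a past return and an importance sampling estimate of the future return. The known proof of this bound controls a Rényi divergence between two mixtures through a variational inequality and two constrained minimizations. In this paper, we give a direct proof. We average one Cauchy–Schwarz inequality over the past and apply it to the importance weight itself. This shows that the second moment $I$ of the weight satisfies $I\le\sqrt{BI}$, where $B$ is exactly the quantity penalized by POLIS. The proof is self-contained, needs no additional assumption, and slightly improves the bound.

## 1 Introduction

In *lifelong* Reinforcement Learning (RL), an agent follows a single trajectory in a changing environment, so it must judge its future behavior from past data. Liotet et al. (2022) address this problem with a time-dependent *hyper-policy*, whose future return is estimated by multiple importance sampling. Their main result (their Theorem 1) is a lower confidence bound on the expectation of the resulting objective. It involves only divergences between the hyper-policy at one future time and at one past time. For Gaussian hyper-policies, it can therefore be computed and differentiated.

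The difficulty is that the importance weight is a ratio of two *mixtures*, whereas the bound is stated in terms of their components. The original proof starts from an inequality of Papini et al. (2019) with two arrays of variational parameters. These are optimized once for a mixture in the denominator and once for a mixture in the numerator, and the two results are then composed.

In this paper, we remove that construction. We compare *expectations of a test function* instead of divergences. Expectations are linear in the distribution, so both mixtures are handled by taking sums, and nothing has to be optimized. After fixing the notation (Sections 2 and 3), we state the results (Section 4) and compare the argument with earlier ones (Section 5). Appendix A contains the proofs: that of the main theorem consists of A.1 and A.2.

## 2 Preliminaries

This section recalls the model and the two elementary inequalities that we use.

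**Lifelong RL.** An agent acts in a non-stationary Markov decision process. At time $t$, it draws a parameter $\theta_t$ from a hyper-policy $\nu_t=\nu_\rho(\cdot|t)$, plays the policy $\pi_{\theta_t}$, and receives a reward with $|r_t|\le R_{\max}$. As in the original theorem, $\rho$ is fixed, and $\mathbb E$ refers to the process generated by $\nu_\rho$. We identify distributions with their densities with respect to a common dominating measure, which we omit from integrals.

**Rényi divergence.** The exponentiated 2-Rényi divergence is $d_2(\nu\|\nu')=\int\nu^2/\nu'$ if $\nu\ll\nu'$, and $\infty$ otherwise. Every bounded measurable $h\ge0$ satisfies the *change of measure* inequality

$$
\frac{\left(\int\nu h\right)^2}{d_2(\nu\|\nu')}\le\int\nu' h^2. \tag{1}
$$

If the divergence is infinite, the left-hand side is zero. Otherwise, (1) is the Cauchy–Schwarz inequality for $\nu/\sqrt{\nu'}$ and $h\sqrt{\nu'}$ on $\{\nu'>0\}$. Taking $h=1$ shows that $d_2\ge1$.

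**Cantelli's inequality.** If $\operatorname{Var}[X]\le V<\infty$ and $\delta\in(0,1)$, then

$$
\mathbb P\left(X-\mathbb E[X]>\sqrt{\tfrac{1-\delta}{\delta}V}\right)\le\delta. \tag{2}
$$

The case $V=0$ is trivial. Otherwise, call the square root $\epsilon$. Markov's inequality for $(X-\mathbb E[X]+V/\epsilon)^2$ bounds the probability by $V/(V+\epsilon^2)=\delta$.

## 3 The Lifelong Parameter-Based Objective

We now describe the objective of Liotet et al. (2022). Let $T$ be the current time, let $\alpha,\beta\ge1$ be integers, and let $\gamma,\omega\in[0,1]$. Throughout, $t$ ranges over the past times $T-\alpha+1,\dots,T$, and $s$ over the future times $T+1,\dots,T+\beta$. With $0^0=1$, set

$$
w_t=\omega^{T-t},\qquad \widehat\gamma^s=\gamma^{s-T-1},\qquad C_\omega=\sum_t w_t\ge1,\qquad C_\gamma(\xi)=\sum_{i=0}^{\xi-1}\gamma^i\ge1 .
$$

Indices with $w_t=0$ or $\widehat\gamma^s=0$ are dropped. The unnormalized future and past mixtures and the importance weight are

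$$
p=\sum_s\widehat\gamma^s\nu_s,\qquad q=\sum_t w_t\nu_t,\qquad \ell=\frac pq .
$$

We set $\ell=0$ on $\{q=0\}$, which the samples avoid almost surely. The objective is the sum of the estimated future return and the past return:

$$
\overline J=\sum_t w_t\,\ell(\theta_t)\,r_t+\frac1{C_\omega}\sum_t w_t\,\gamma^{t-T+\alpha-1}\,r_t. \tag{3}
$$

Its uncertainty is measured by

$$
B=\left(\sum_s\frac{\widehat\gamma^s}{\sqrt{H_s}}\right)^2,\qquad\text{where}\quad H_s=\sum_t\frac{w_t}{d_2(\nu_s\|\nu_t)}. \tag{4}
$$

These are the quantities $\overline J_{T,\alpha,\beta}(\rho)$ and $B_{T,\alpha,\beta}(\rho)$ of the original paper. (The symbol $\widetilde\gamma^s$ in its Lemma 3 stands for $\widehat\gamma^s$, as the proofs there show.) If some $H_s$ is zero, then $B=\infty$ and the bounds below are vacuous. We therefore assume that every $H_s$ is positive.

## 4 The Lower Bound via Change of Measure

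We first bound the second moment of the importance weight (Section 4.1) and then deduce the confidence bound (Section 4.2).

### 4.1 Second Moment Analysis

**Lemma 1.** *The importance weight satisfies $\int q\,\ell^2\le B$.*

Up to normalization, this is the divergence bound of Liotet et al. (2022, Lemma 3). The simplification lies in its proof. Summing (1) over the past produces $H_s$, and summing the square roots over the future produces $B$:

$$
\int p\,h\le\sqrt{B\int q\,h^2}.
$$

At $h=\ell$, the two integrals coincide, and the lemma follows. In Appendix A.1, we truncate $\ell$ so that no integrability has to be assumed.

### 4.2 Surrogate Objective

The following is the main theorem of Liotet et al. (2022). POLIS maximizes its right-hand side.

**Theorem 1.** *Fix $\delta\in(0,1)$. The inequality*

$$
\mathbb E\big[\overline J\big]\ge\overline J-\sqrt{\frac{1-\delta}{\delta}\,2R_{\max}^2\left(C_\gamma(\alpha)^2+C_\omega B\right)}
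$$

*holds with probability at least $1-\delta$. The same is true with $1$ in place of $C_\gamma(\alpha)^2$.*

The last assertion is a small improvement, since $C_\gamma(\alpha)^2=\alpha^2$ when $\gamma=1$. The proof uses only the marginal laws $\theta_t\sim\nu_t$ and the bound on the rewards. All of these variables may be arbitrarily dependent, and no smoothness in time is needed.

In the model of Section 2, the parameters are in fact drawn independently, although the rewards are not. This gives a refinement, which is not needed for Theorem 1.

**Proposition 1.** *If the $\theta_t$ are independent, then $C_\omega B$ can be replaced in Theorem 1 by*

$$
B'=B+\left(1-\frac1{C_\omega}\right)C_\gamma(\beta)^2,
$$

*and $B'\le C_\omega B$.*

For $\omega=1$, the coefficient of $B$ thus drops from $\alpha$ to $1$, at the price of a term that does not depend on the hyper-policy.

## 5 Related Works

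Theorem 1 is due to Liotet et al. (2022), and POLIS is also presented in Liotet (2023, Chapter 6). The only earlier proof that we know reaches the bound of Lemma 1 in four steps:

1. It invokes a variational inequality for the Rényi divergence between mixtures (Papini et al. 2019, Lemma 4).
2. It invokes the optimized form of that inequality for a single target, which is a harmonic mean bound (Papini et al. 2019, Theorem 5).
3. It optimizes the inequality for a single behavioral distribution, using Lagrange multipliers (Liotet et al. 2022, Appendix B).
4. It composes the last two bounds and substitutes the normalized weights.

Appendix A.1 replaces all four steps, including the two imported results. The remaining part, Appendix A.2, condenses the original argument: Cauchy–Schwarz over the samples, followed by Cantelli's inequality. This use of Cantelli's inequality goes back to Metelli et al. (2018).

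Harmonic means also occur in the variance bounds of Sbert and Elvira (2019) for the balance heuristic of Veach and Guibas (1995). Those bounds concern a single integrand and use the optimality of the heuristic among one-sample estimators. Our argument needs neither an optimality property nor a comparison estimator.

Our tools are classical. Inequality (1) is the uncentered form of the bound of Hammersley (1950) and Chapman and Robbins (1951). It is also the order-2 case of Lemma 1 of Mansour, Mohri, and Rostamizadeh (2009), who apply it to loss functions in multiple source adaptation. Testing against a truncated density ratio is the usual device for proving the converse of Hölder's inequality. Our contribution is to observe that these two tools give exactly the constant (4), for both mixtures at once.

## 6 Conclusion

We proved the lower confidence bound behind POLIS, at full strength, from the Cauchy–Schwarz and Markov inequalities. The penalty $B$, originally obtained by optimizing variational parameters, is the constant that appears when the change of measure inequality is summed over past and future times.

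## A Proofs and Derivations

### A.1 Proof of Lemma 1

Fix $n\ge1$, and let $h=\min\{\ell,n\}$ and $I=\int qh^2<\infty$. Apply (1) to the pair $(\nu_s,\nu_t)$, multiply by $w_t$, and sum over $t$. For every $s$, this gives

$$
H_s\left(\int\nu_sh\right)^2\le I .
$$

Since $qh\le p$, it follows that

$$
I\le\int p\,h=\sum_s\widehat\gamma^s\int\nu_sh\le\sum_s\widehat\gamma^s\sqrt{\frac I{H_s}}=\sqrt{BI}.
$$

Hence $I\le B$. Letting $n\to\infty$ proves the lemma, by monotone convergence. ∎

### A.2 Proof of Theorem 1

Let $W=\sum_tw_t\,\ell(\theta_t)$. By Cauchy–Schwarz, $\theta_t\sim\nu_t$, and Lemma 1,

$$
\mathbb E[W^2]\le C_\omega\sum_tw_t\,\mathbb E\big[\ell(\theta_t)^2\big]=C_\omega\int q\,\ell^2\le C_\omega B. \tag{5}
$$

In absolute value, the first term of (3) is at most $R_{\max}W$. The second is at most $R_{\max}$, because the weights $w_t/C_\omega$ sum to one. Therefore

$$
\operatorname{Var}\big[\overline J\big]\le\mathbb E\big[\overline J^{\,2}\big]\le2R_{\max}^2\left(1+\mathbb E[W^2]\right)\le2R_{\max}^2\left(1+C_\omega B\right).
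$$

Since $1\le C_\gamma(\alpha)^2$, inequality (2) with $X=\overline J$ gives both assertions. ∎

### A.3 Proof of Proposition 1

Let $\mu=\mathbb E[W]=\int q\,\ell$, so that $0\le\mu\le\int p=C_\gamma(\beta)$. By independence and $w_t^2\le w_t$,

$$
\operatorname{Var}[W]=\sum_tw_t^2\operatorname{Var}[\ell(\theta_t)]\le\sum_tw_t\,\mathbb E\left[\Big(\ell(\theta_t)-\frac\mu{C_\omega}\Big)^2\right]=\int q\,\ell^2-\frac{\mu^2}{C_\omega}.
$$

Adding $\mu^2$ and using Lemma 1 gives $\mathbb E[W^2]\le B'$, which replaces (5) in Appendix A.2.

Finally, $d_2\ge1$ implies $H_s\le C_\omega$, and hence $C_\gamma(\beta)^2\le C_\omega B$. Thus $B'\le B+(C_\omega-1)B=C_\omega B$. ∎
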